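# Sharp Thresholds for Eliminating Variables with Containing Ellipsoids in Random Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods generate ellipsoids containing all dual optimal solutions, and a primal variable can be discarded when its dual hyperplane misses such an ellipsoid. We determine when this happens for Gaussian $m\times n$ problems with $m$ proportional to $n$ and a planted nondegenerate optimal solution with components of order one. All results are asymptotic and concern gaps between $n^{-2+\delta}$ and $n^{1-\delta}$. The strongest test based on dual feasibility and a lower bound with error $\gamma$ obeys an exact law: it discards the variables whose optimal reduced costs exceed $(1+o(1))\sqrt{2\beta\gamma}$, for an explicit constant $\beta$. Todd's ellipsoid discards nothing until the duality gap falls to $n^{-1/2+o(1)}$, whichever primal solution is used. On the central path it discards nothing until the gap is $n^{-1+o(1)}$, when the optimal basis can already be read off. Both exponents are attained.

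## 1. Introduction

We study how small the duality gap must become before variables can safely be removed from a linear programming problem

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \max\{b^Ty: A^Ty\le c\}.$$

Here $A$ is $m\times n$ with columns $a_j$, the optimal value is $z^*$, and $|\cdot|$ is the Euclidean norm. Suppose a set $Y$ contains all dual optimal solutions. If $a_j^Ty<c_j$ throughout $Y$, then $x_j=0$ in every optimal solution. We then say that $Y$ *eliminates* column $j$; otherwise the column *survives*.

A lower bound $z=z^*-\gamma$ provides the level set

$$L(\gamma)=\{y: A^Ty\le c,\ b^Ty\ge z^*-\gamma\}. \tag{1}$$

Let $x$ be primal feasible and let $X={\rm diag}(x)$. On the level set, the components of $X(c-A^Ty)$ and the number $b^Ty-z$ are nonnegative and sum to $c^Tx-z$. Hence the level set lies in

$$E(x,z)=\{y: |X(c-A^Ty)|^2+(b^Ty-z)^2\le(c^Tx-z)^2\}. \tag{2}$$

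This is the ellipsoid that Todd [11] obtained from Karmarkar's algorithm [6], written for standard form problems. Todd found that it shrinks quickly on random problems and proposed using it to eliminate variables. Related ellipsoids and tests were developed by Ye [13, 14], Ye and Todd [16] and Choi and Goldfarb [3]. The same principle underlies safe screening in statistics [4]. No test based on a superset of the level set can eliminate more than (1) does.

We use a model of the kind introduced in [12]. The entries of $A$ are independent standard Gaussians, and $m/n$ tends to a limit in $(0,1)$. Let $B=\{1,\dots,m\}$ and $N=\{m+1,\dots,n\}$. Independently of $A$ and of each other, draw $x_i^*$, $i\in B$, from a density $f_B$ and $s_j^*$, $j\in N$, from a density $f_N$. Both densities live on $[0,\infty)$, are bounded, are continuous and positive at $0$, and have at most exponential tails. Set $x_N^*=0$, $s_B^*=0$ and

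$$b=Ax^*,\qquad c=s^*.$$

Then $x^*$ and $y^*=0$ are the optimal solutions, and $z^*=0$. (Adding $A^T\hat y$ to $c$ would only translate the dual.) Put

$$p_B=mf_B(0),\qquad p_N=(n-m)f_N(0),\qquad \beta=p_B/p_N.$$

Table I summarizes the results. They hold with probability tending to one, for $n^{-2+\delta}\le\gamma\le n^{1-\delta}$ and any fixed $\delta>0$. In the first row $\gamma$ is the error in the bound, and in the others it is the duality gap. The last two rows omit factors $n^{o(1)}$. The count in the second row is the minimum over pairs $(x,z)$ in which no single column accounts for more than half the gap. The threshold in that row needs no such condition.

| Containing set | Nonbasic survivors, below the threshold | Threshold for eliminating a fixed fraction |
|---|---|---|
| Level set | $(1+o(1))\sqrt{2p_Bp_N\gamma}$, of order $(n^2\gamma)^{1/2}$ | $\gamma\approx1$ |
| $E(x,z)$, best $x$ | $(n^2\gamma)^{2/3}$ | $\gamma\approx n^{-1/2}$ |
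| $E(x,z)$, central $x$ | $n^2\gamma$ | $\gamma\approx n^{-1}$ |

Table I

The last row remains true when $z$ is the exact optimal value, and its threshold is also a gap at which the largest components of $x$ identify the optimal basis. On the central path of these problems, therefore, the ellipsoid starts to eliminate only when the problem is essentially solved, and better bounds cannot change this.

Earlier probabilistic analyses by Ye [15], Anstreicher et al. [2] and Spielman and Teng [8] show that a polynomially small gap suffices for exact termination. We know of no earlier determination of the thresholds for elimination. Our main tool is Gordon's comparison inequality [5], with the converse for convex problems due to Stojnic [9] and Thrampoulidis, Oymak and Hassibi [10]. The proofs rest on a cubic relation between the gap and the number of nearly degenerate variables. Aldous and Percus [1] predicted such a relation for random matching and traveling salesman problems.

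Section 2 isolates the nearly degenerate variables in a smaller Gaussian problem. Section 3 derives the exact law for the level set. Section 4 treats ellipsoids from arbitrary primal solutions, and section 5 the central path.

## 2. A Reduced Problem.

Let $\ell=\ln n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a$. We may intersect polynomially many such events. A w.o.p. statement containing $o(1)$ means that it holds w.o.p. with any fixed tolerance in place of $o(1)$. The constants in $O$, $\lesssim$ and $\asymp$ do not depend on $n$.

We use the following w.o.p. bounds without comment. A standard Gaussian is at most $\ell$ in absolute value. A coordinate of a uniformly random unit vector in $R^d$ is at most $\ell/\sqrt d$. A $\chi^2_k$ variable with $k\ge\ell^2$ equals $k+O(\ell\sqrt k)$. All components of $x^*$ and $s^*$ are at most $\ell^2$.

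The null space of $A$ is uniformly distributed, so it is the row space of an $(n-m)\times n$ Gaussian matrix. Thus the model is self-dual. Every result has a *mirror image* in which $x,B,f_B$ are exchanged with $s=c-A^Ty,N,f_N$.

Call $R$ *admissible* if $n^{-1+\delta'}\le R\le n^{-\delta'}$ for some fixed $\delta'>0$. For such an $R$ let

$$S=\{i\in B:x_i^*\le R\},\quad K=B\setminus S,\quad S'=\{j\in N:s_j^*\le R\},\quad K'=N\setminus S',$$

and let $k=|S|$. Chernoff bounds on dyadic intervals give, w.o.p.,

$$k=(1+o(1))p_BR,\quad |x_S^*|^2\asymp kR^2,\quad \sum_{i\in K}\frac1{x_i^*}\lesssim n\ell,\quad \sum_{i\in K}\frac1{(x_i^*)^2}\lesssim\frac nR, \tag{3}$$

together with the mirror images for $S'$ and $K'$.

Let $V$ be the $k$-dimensional orthogonal complement of the columns in $K$. For $i\in S\cup N$, let $g_i\in R^k$ be the projection of $a_i$ on $V$, expressed in an orthonormal basis determined by $A_K$. Let $G$ have columns $g_i$. Given $x^*$ and $s^*$, the matrix $G$ is standard Gaussian. It is independent of $A_K$ and of the components of the remaining columns in $V^\perp$. Every primal feasible $x$ satisfies

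$$Gx_{S\cup N}=\bar b:=G_Sx_S^*,\qquad\text{and w.o.p. } |\bar b|\asymp kR. \tag{4}$$

We first show how to return from $G$ to $A$. The pseudoinverse of $M$ is denoted $M^+$.

**Lemma 2.1.** Let $M$ be an $m\times d$ standard Gaussian matrix with $d\asymp n$ and $|m-d|\ge n^{\delta'}$. Let $a$ be an independent standard Gaussian vector. Then w.o.p. $\|M^+a\|_\infty\le2\ell/\sqrt{|m-d|}$.

*Proof.* The vector $M^+a$ is rotation invariant in $R^d$. Its squared norm is distributed as the ratio $\chi^2_{\min(m,d)}/\chi^2_{|m-d|+1}$ of independent variables [7, Theorem 3.2.12]. So this squared norm is w.o.p. at most $2d/|m-d|$. ∎

**Lemma 2.2.** Let $u\in R^{S\cup N}$ be a function of $G,x^*,s^*$ with $Gu=0$. Then there is $u_K$ with $A_Ku_K+A_{S\cup N}u=0$, and w.o.p. $\|u_K\|_\infty\le2\ell|u|/\sqrt k$.

*Proof.* The vector $A_{S\cup N}u$ lies in $V^\perp$, which is the range of $A_K$. Given $A_K$ and $G$, it is $|u|$ times a standard Gaussian vector of $V^\perp$. Take $u_K=-A_K^+A_{S\cup N}u$ and apply Lemma 2.1. ∎

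The next lemma is the Gaussian min-max theorem [10, Theorem 3] applied to $\min_{u\in U}\max_{|\eta|\le1}\eta^TGu$, with the level passed to its limit from above.

**Lemma 2.3.** Let $G$ be a $k\times d$ standard Gaussian matrix, and let $\xi\in R^k$ and $h\in R^d$ be independent standard Gaussian vectors. Let $U\subset R^d$ be compact, and put $\phi=\min_{u\in U}(|\xi||u|-h^Tu)$.

(i) For $a\ge0$, $\Pr(\min_{u\in U}|Gu|\le a)\le2\Pr(\phi\le a)$.

(ii) If $U$ is convex, $\Pr(U\cap\ker G=\emptyset)\le2\Pr(\phi>0)$.

We always apply it conditionally on $x^*$ and $s^*$. To evaluate $\phi$ we need three sums. Let $\kappa=\frac13\mathbb E(h_1)_+^3$. For admissible $r$, w.o.p.,

$$\begin{gathered}\sum_{i\in B}(-h_i-x_i^*/r)_+^2=(1+o(1))\kappa p_Br,\qquad \sum_{i\in N}(h_i-s_i^*/r)_+^2=(1+o(1))\kappa p_Nr,\\ \sum_{i\in N}s_i^*(h_i-s_i^*/r)_+=(1+o(1))\kappa p_Nr^2/2.\end{gathered} \tag{5}$$

The means follow by dominated convergence from $\int_0^a(a-v)^2dv=a^3/3$ and $\int_0^av(a-v)\,dv=a^3/6$. Concentration follows from Chernoff's bound after truncating each $h_i$ at $\pm\ell$.

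**Lemma 2.4.** For admissible $R$, w.o.p. every $u\ge0$ in $R^{S\cup N}$ satisfies

$$|u|\lesssim\frac{|Gu|}{\sqrt k}+\frac{(s^*)^Tu}{R\sqrt k}.$$

*Proof.* Choose a constant $\epsilon>0$ with $\kappa p_N\epsilon\le p_B/10$. Let $U$ consist of the unit vectors $u\ge0$ with $(s^*)^Tu\le\epsilon R\sqrt k/50$. For $u\in U$,

$$h^Tu\le|(h-s^*/(\epsilon R))_+|+\sqrt k/50.$$

The squared norm on the right is at most $(0.6+o(1))k$: the indices in $S$ contribute $(1/2+o(1))k$, and (5) bounds the rest. So $h^Tu\le0.8\sqrt k$ on $U$. Lemma 2.3(i) now gives $|Gu|\ge0.1\sqrt k$ on $U$, w.o.p. For a nonnegative unit vector outside $U$, the second term in the assertion suffices. ∎

## 3. The Best Possible Test.

To find the extent of $L(\gamma)$ in the direction $a_j$, $j\in N$, we perturb the right-hand side. Let

$$v_j(t)=\min\{c^Tx: Ax=b+ta_j,\ x\ge0,\ x_j=0\}. \tag{6}$$

Since $a_j$ is symmetric and otherwise absent from (6), $v_j(t)$ and $v_j(-t)$ have the same distribution. Take $n^{-1+\delta}\le t\le n^{1/2-\delta}$ and set

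$$\tau_0=\Big(\frac{t^2}{\kappa p_B}\Big)^{1/3},\quad r_0=\beta\tau_0,\quad R=\ell^2\tau_0,\quad \Delta=\frac{t^2}{2\tau_0}=\frac{\kappa p_B\tau_0^2}2=\frac{\beta t^2}{2r_0}.$$

The scales $\tau_0$, $r_0$ and $R$ are admissible. Let

$$U_0=\{u\in R^{S\cup N}:u_j=-t,\ u_i\ge-x_i^*\text{ for }i\ne j\},\qquad {\rm cost}(u)=\sum_{i\ne j}s_i^*u_i.$$

If $x$ is feasible in (6), setting $u_i=x_i-x_i^*$ for $i\ne j$ gives a point of $U_0\cap\ker G$ with the same cost. For $\tau>0$,

$$F(u,\tau):=h^Tu-\frac{|u|^2}{2\tau}-\frac{\tau|\xi|^2}2\ \le\ h^Tu-|\xi||u|, \tag{7}$$

with equality when $\tau=|u|/|\xi|$. For $r>0$, the function $F(u,\tau)-{\rm cost}(u)/r$ is separable in $u$. Its maximum over $U_0$ is attained at

$$u_i=\max\{\tau(h_i-s_i^*/r),\,-x_i^*\},\qquad i\neq j, \tag{8}$$

and equals

$$D(\tau,r)=\frac\tau2\Big[|h_S|^2-|\xi|^2-P(\tau)+Q(r)\Big]-h_jt-\frac{t^2}{2\tau},$$

where

$$P(\tau)=\sum_{i\in S}(-h_i-x_i^*/\tau)_+^2,\qquad Q(r)=\sum_{i\in N,\,i\ne j}(h_i-s_i^*/r)_+^2.$$

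W.o.p. we have $|h_S|^2-|\xi|^2=O(\ell\sqrt k)=o(p_B\tau_0)$ and $h_jt=o(\Delta)$. Let $\pi(\sigma)=P(\sigma\tau_0)/(\kappa p_B\tau_0)$. For fixed $\lambda>0$, (5) gives

$$D(\sigma\tau_0,\lambda r_0)/\Delta=\sigma\big(\lambda-\pi(\sigma)+o(1)\big)-1/\sigma+o(1), \tag{9}$$

where the error terms do not depend on $\sigma>0$. For $\sigma\le2$, extending the sum $P(\sigma\tau_0)$ from $S$ to $B$ adds only zeros, w.o.p. Also $\pi$ is nondecreasing. Applying (5) on a finite grid therefore shows that $\pi(\sigma)=\sigma+o(1)$ uniformly on $(0,2]$.

We first bound $v_j(t)$ from below. Fix $\epsilon\in(0,1)$, and let $u\in U_0$ have cost at most $(1-\epsilon)\beta t^2/2=(1-\epsilon)r_0\Delta$. Define $\sigma$ by $\sigma\tau_0=|u|/|\xi|$, and take $\lambda=1$. By (7) and (9),

$$(h^Tu-|\xi||u|)/\Delta\le\sigma(1-\pi(\sigma)+o(1))-1/\sigma+1-\epsilon+o(1).$$

For $\sigma\le2$ the right-hand side is

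$$-(\sigma-1)^2(\sigma+1)/\sigma-\epsilon+o(1)<0.$$

For $\sigma\ge2$ it is negative because $\pi(\sigma)\ge2-o(1)$. Apply Lemma 2.3(i) with $a=0$ to an increasing sequence of compact subsets. It shows that w.o.p. no such $u$ lies in $\ker G$. Hence $v_j(t)\ge(1-\epsilon)\beta t^2/2$.

For the upper bound take $\lambda=1+\epsilon$, and let $u$ be given by (8) with $\tau=\tau_0$ and $r=\lambda r_0$. By (5),

$${\rm cost}(u)=(\lambda^2+o(1))r_0\Delta,\qquad |u|^2\le\tau_0^2(|h_S|^2+Q(r))+t^2\le4\tau_0^2k.$$

By (7) and (9),

$$h^Tu-|\xi||u|\ge D(\tau_0,r)+{\rm cost}(u)/r=(2\epsilon+o(1))\Delta>0.$$

Lemma 2.3(ii) now shows that w.o.p. $\ker G$ meets the compact convex set

$$\{u\in U_0:\ {\rm cost}(u)\le\lambda^3\beta t^2/2,\ |u|\le2\tau_0\sqrt k\}.$$

Take the point of least norm in the intersection and extend it by Lemma 2.2. Then $\|u_K\|_\infty\le4\ell\tau_0<R$. Adding the extended vector to $x^*$, and setting the $j$th component to zero, gives a feasible solution of (6) with the same cost. As $\epsilon$ was arbitrary, we have:

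**Theorem 3.1.** Let $n^{-1+\delta}\le|t|\le n^{1/2-\delta}$. Then w.o.p., for every $j\in N$,

$$v_j(t)=(1+o(1))\beta t^2/2.$$

In particular, for $t>0$ in this range, forcing $x_j=t$ in $(P)$ costs $s_j^*t+(1+o(1))\beta t^2/2$. The usual reduced cost bound is thus improved by a term that is asymptotically the same for every column.

**Theorem 3.2.** Let $n^{-2+\delta}\le\gamma\le n^{1-\delta}$ and $w=\sqrt{2\beta\gamma}$, and fix $\epsilon\in(0,1)$. W.o.p. the following hold for every $j\in N$.

(a) $|a_j^Ty|\le(1+\epsilon)w$ on $L(\gamma)$. In particular $L(\gamma)$ eliminates column $j$ if $s_j^*>(1+\epsilon)w$.

(b) Column $j$ survives $L(\gamma)$ if $s_j^*<(1-\epsilon)w$.

Consequently the number of nonbasic survivors is $(1+o(1))(n-m)\int_0^wf_N$.

*Proof.* By duality,

$$v_j(t)=\max\{ta_j^Ty+b^Ty: a_i^Ty\le c_i\text{ for }i\ne j\}.$$

Let $t_0=\sqrt{2\gamma/\beta}$. For $y\in L(\gamma)$ we obtain $\pm t_0a_j^Ty\le v_j(\pm t_0)+\gamma=(2+o(1))\gamma$. This proves (a).

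Now let $y$ attain the maximum at $t_0$. Then $a_j^Ty$ is a subgradient of the convex function $v_j$ at $t_0$. Theorem 3.1, applied at $t_0$ and at $(1\pm\epsilon')t_0$ for arbitrarily small fixed $\epsilon'$, gives

$$a_j^Ty=(1+o(1))\beta t_0=(1+o(1))w,\qquad -b^Ty=t_0a_j^Ty-v_j(t_0)=(1+o(1))\gamma.$$

If $s_j^*<(1-\epsilon)w$, the multiple of $y$ lying on the hyperplane $a_j^Ty=c_j$ belongs to $L(\gamma)$. This proves (b). The count follows from Chernoff's bound. ∎

The mirror image concerns the identification of basic variables, as in [14]. A basic variable is positive in all primal solutions with error at most $\gamma$ when $x_i^*>(1+\epsilon)\sqrt{2\gamma/\beta}$, and it can vanish when $x_i^*<(1-\epsilon)\sqrt{2\gamma/\beta}$.

## 4. Dual Ellipsoids.

Call $(x,z)$ a *pair with gap $\gamma$* if $x$ is primal feasible, $z\le z^*$ and $c^Tx-z=\gamma$. We show that $E(x,z)$ reaches much further than the level set, using only directions in $V$.

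**Lemma 4.1.** Let $R$ be admissible and let $C$ be a constant. W.o.p. the following holds for every pair $(x,z)$ with $|x_{S\cup N}|\le CR\sqrt k$ and every $I\subset N$ with one or two elements. Put

$$\varrho=c^Tx-z-|(Xs^*)_{N\setminus I}|.$$

If $s_i^*\le\varrho/(\ell^2R)$ for all $i\in I$, then the columns in $I$ survive $E(x,z)$.

*Proof.* Consider the unit vectors $g_i/|g_i|$, $i\in I$, and $\bar b/|\bar b|$. W.o.p., for all $I$, their mutual inner products are $O(\ell/\sqrt k)$, and each has inner product $O(\ell)$ with every $g_l$, $l\notin I$. This follows from independence, except for $\bar b$ and $l\in S$. In that case

$$g_l^T\bar b=x_l^*|g_l|^2+g_l^T(\bar b-x_l^*g_l)=O(\ell kR),$$

and (4) applies.

Hence there is a combination $\eta$ of these unit vectors with $g_i^T\eta=s_i^*$ for $i\in I$ and $\bar b^T\eta=z$, whose coefficients are

$$O\Big(\max_{i\in I}s_i^*/\sqrt k+|z|/(kR)\Big).$$

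Since $c^Tx\ge|Xs^*|$, we have $|z|\le\varrho$. Thus $|g_l^T\eta|\lesssim\varrho/(\ell R\sqrt k)$ for $l\notin I$.

Let $y\in V$ have coordinates $\eta$. Then $b^Ty=z$, and the slacks of $y$ vanish on $K\cup I$. Therefore

$$|X(c-A^Ty)|\le|(Xs^*)_{N\setminus I}|+O(\varrho/\ell)\le c^Tx-z.$$

So $y\in E(x,z)$, and $y$ lies on the hyperplanes indexed by $I$.  ∎

To estimate $\varrho$, let $M=x_{j_0}s_{j_0}^*$ be the largest component of $Xs^*$, with $j_0\in N$, and let $M'=c^Tx-M$. Then

$$|(Xs^*)_{N\setminus\{j_0\}}|\le\sqrt{MM'}\le\tfrac12c^Tx,\qquad |Xs^*|\le\sqrt{M^2+MM'}\le M+\tfrac12M'. \tag{10}$$

**Theorem 4.2.** W.o.p. the following hold simultaneously for all pairs $(x,z)$ with gap $\gamma\in[n^{-2+\delta},n^{1-\delta}]$.

(a) If $\gamma\ge n^{-1/2+\delta}$, then $E(x,z)$ eliminates no column.

(b) If $\max_ix_is_i^*\le\gamma/2$, then every column with $s_j^*\le\gamma^{2/3}n^{1/3}/\ell^3$ survives $E(x,z)$.

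*Proof.* Basic columns always survive, so let $j\in N$. Let $R$ be a power of two within a factor two of $(\gamma/n)^{1/3}$. Only $O(\ell)$ values of $R$ occur, and all are admissible. Since $\gamma\asymp kR^2$, Lemma 2.4 and (4) give $|x_{S\cup N}|\lesssim R\sqrt k$. So Lemma 4.1 applies.

For (b) take $I=\{j\}$. Then $\varrho\ge(\gamma-M)/2\ge\gamma/4$ by (10).

For (a) take $I=\{j,j_0\}$. Then $\varrho\ge\gamma/2$ by (10). Hence $\varrho/(\ell^2R)\gtrsim n^{2\delta/3}/\ell^2$, which exceeds every component of $s^*$. ∎

Since $x$ is arbitrary, the theorem applies to the iterates of Karmarkar's algorithm and of its affine variant, with any valid bound $z$ for which the gap lies in the stated range.

We next show that the exponents are exact, and that the loss comes from replacing a simplex by a ball in (2). Let $J$ be the support of $x$, suppose $A_J$ has rank $m$, and let $q=A_J^+a_j$. For $s=c-A^Ty$ we have $a_j^Ty=c_J^Tq-q^Ts_J$. Hence, for a pair with gap $\gamma$,

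$$a_j^Ty\le c_J^Tq+\gamma|X_J^{-1}q|\qquad\text{on }E(x,z), \tag{11}$$

$$a_j^Ty\le c_J^Tq+\gamma\max_{i\in J}(-q_i/x_i)_+\qquad\text{on }L(z^*-z). \tag{12}$$

Comparing the right-hand side of (12) with $c_j$ gives a *ratio test*. It is valid for every linear programming problem and needs one factorization for all columns.

**Theorem 4.3.** Let $n^{-2+\delta}\le\gamma\le n^{1-\delta}$. W.o.p. there is a pair $(x,z)$ with gap $\gamma$ and $c^Tx=o(\gamma)$ such that

(a) $E(x,z)$ eliminates every column with $s_j^*>\ell^7\gamma^{2/3}n^{1/3}$;

(b) the ratio test eliminates every column with $s_j^*>\ell^7\sqrt\gamma$.

*Proof.* Set $R=(\gamma/n)^{1/3}/\ell^2$, $\tau=R/\ell^3$ and $N_0=\{j\in N:s_j^*\le\ell^3R\}$. Then $d=|S\cup N_0|\asymp\ell^3k$.

Let $\Pi$ project $R^d$ onto the row space of $G_{S\cup N_0}$, a uniformly random subspace of dimension $k$. Let $e$ be the vector of ones. W.o.p. $|\Pi e|^2\lesssim k$. The vector $\Pi e$ is the sum of $(|\Pi e|^2/d)e$ and a vector that is rotation invariant in $e^\perp$. Hence

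$$\|\Pi e\|_\infty\lesssim k/d+\ell\sqrt{k/d}=o(1).$$

Thus $u=\tau(e-\Pi e)$ is a null vector of $G_{S\cup N_0}$ with all components in $[\tau/2,2\tau]$.

Extend $u$ by zeros to $S\cup N$, and then to $K$ by Lemma 2.2. This gives $\|u_K\|_\infty\lesssim\ell^{5/2}\tau=o(R)$. So $x=x^*+u$ is feasible, with support $J=B\cup N_0$. It satisfies $x_i\ge x_i^*/2$ on $K$ and $x_i\ge\tau/2$ on $J$. Also $c^Tx\lesssim\tau d\ell^3R\lesssim\gamma/\ell^3$. Put $z=c^Tx-\gamma$.

The columns in $N_0$ lie below both cutoffs in the theorem. For $j\notin J$, the column $a_j$ is independent of $A_J$, and Lemma 2.1 gives $\|q\|_\infty\le(nR)^{-1/2}$. With (3), it follows that

$$|c_J^Tq|\lesssim(nR)^{-1/2}d\ell^3R\lesssim\ell^3\sqrt\gamma,$$

$$\max_{i\in J}|q_i|/x_i\le2(nR)^{-1/2}/\tau=2\ell^6/\sqrt\gamma,$$

$$|X_J^{-1}q|^2\lesssim(nR)^{-1}(d/\tau^2+n/R)\lesssim\ell^{13}(n/\gamma)^{2/3}.$$

Substitute in (11) and (12), noting that $\sqrt\gamma\le\gamma^{2/3}n^{1/3}$. ∎

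By Theorem 3.2, the cutoff in (b) is best possible up to the logarithmic factor. The point $x$ was constructed from $x^*$ and $s^*$, so Theorem 4.3 is an existence result and does not give an algorithm for finding $x$.

## 5. The Central Path.

Both problems are strictly feasible almost surely. For $\mu>0$ let $x,y,s$ be the feasible solutions with $x_is_i=\mu$ for all $i$, and write $\gamma=n\mu$. The point of Theorem 4.3 spends its primal error on a few nearly degenerate columns. A central point spreads it over all the columns, and we show that this costs a further factor $\sqrt n$ in the threshold.

Let $T=A_B^{-1}A_N$, so that

$$x_B-x_B^*=-Tx_N,\qquad s_N-s_N^*=T^Ts_B. \tag{13}$$

**Lemma 5.1.** There is one event of probability $o(1)$ outside which the following holds. For any vectors $\omega\in R^B$ and $\omega'\in R^N$ independent of $A$, w.o.p.

$$\|T^T\omega\|_\infty\le\ell^3|\omega|,\qquad \|T\omega'\|_\infty\le\ell^3|\omega'|.$$

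*Proof.* For an independent standard Gaussian $a$, the quantity $|A_B^{-1}a|^2$ is distributed as $\chi^2_m/\chi_1^2$. Given $A_B$, it is at least $\|A_B^{-1}\|_F^2/2$ with probability at least $1/12$, by the Paley–Zygmund inequality. Hence $\|A_B^{-1}\|_F\le\ell\sqrt m$ except with probability $O(1/\ell)$.

Write $A_B=Q_1\Sigma Q_2^T$, with $Q_2$ uniformly distributed and independent of $Q_1$ and $\Sigma$. Then $T\omega'$ is distributed as $|\omega'|Q_2\Sigma^{-1}a$, and w.o.p. $|\Sigma^{-1}a|\le\ell^2\sqrt m$. This gives the second bound.

Given $A_B$, the components of $T^T\omega$ are Gaussian with standard deviation $|\Sigma^{-1}Q_2^T\omega|$. W.o.p. this is at most $\|\Sigma^{-1}\|_F\|Q_2^T\omega\|_\infty\le\ell^2|\omega|$, which gives the first bound. ∎

Define $\theta_i=x_i^*/x_i$ for $i\in B$ and $\theta_j=s_j^*/s_j$ for $j\in N$. Since $(x-x^*)^T(s-s^*)=0$, we have $\sum_i\theta_i=n$. Given $R$, let

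$$\Omega=\sum_{i\in K\cup K'}\frac{(\theta_i-1)^2}{\theta_i}+\sum_{i\in S\cup S'}\theta_i=|S|+|S'|+\sum_{i\in K\cup K'}\Big(\frac1{\theta_i}-1\Big).$$

Let $\omega_i=1/x_i^*$ on $K$ and $\omega_j'=1/s_j^*$ on $K'$, with zeros elsewhere. By (13) the last sum equals $-\omega^TTx_N+s_B^TT\omega'$. So Lemma 5.1 yields, for all $\mu$ at once,

$$\Omega\le|S|+|S'|+\ell^3\max(|\omega|,|\omega'|)\,(\|x_N\|_1+\|s_B\|_1). \tag{14}$$

**Lemma 5.2.** Let $R$ be admissible. Outside the event of Lemma 5.1, w.o.p. every central point with $\ell^3(n\gamma)^{2/3}\le nR$ satisfies $|x_{S\cup N}|\lesssim R\sqrt k$.

*Proof.* The hypothesis gives

$$\gamma\lesssim\ell^{-9/2}R\sqrt k. \tag{15}$$

Write $x_{S\cup N}=u+v$, where $v_j=\min(x_j,2\mu/s_j^*)$ on $K'$ and $v=0$ elsewhere. Then $u\ge0$. By (3) and (15), $\|v\|_1\lesssim\gamma\ell\lesssim R\sqrt k$.

For $j\in N$ we have $x_js_j^*=\mu\theta_j$, and $(\theta-2)_+\le(\theta-1)^2/\theta$. Therefore $(s^*)^Tu\le\mu\Omega$. The columns of $G$ have norm at most $2\sqrt k$, so $|Gu|\le|\bar b|+2\sqrt k\|v\|_1\lesssim kR$. Lemma 2.4 now gives

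$$|u|\lesssim R\sqrt k+\frac{\mu\Omega}{R\sqrt k}. \tag{16}$$

Consequently

$$\|x_N\|_1\le\|v\|_1+\mu\Omega/R+|S'|^{1/2}|u|\lesssim kR+\mu\Omega/R.$$

The mirror image gives the same bound for $\|s_B\|_1$. By (3), $|\omega|$ and $|\omega'|$ are $O(n/\sqrt k)$. So (14) becomes

$$\Omega\lesssim\ell^3nR\sqrt k+\frac{\ell^3\gamma}{R\sqrt k}\,\Omega.$$

The last coefficient is $o(1)$ by (15). Hence $\mu\Omega\lesssim\ell^3\gamma R\sqrt k\lesssim kR^2$, and (16) completes the proof. ∎

**Theorem 5.3.** With probability $1-o(1)$, the following hold for all central points and all bounds $z$ with $b^Ty\le z\le z^*$.

(a) If $n^{-1+\delta}\le\gamma\le n^{1-\delta}$, then $E(x,z)$ eliminates no column.

(b) If $n^{-2+\delta}\le\gamma\le n^{-1-\delta}$, then the $m$ largest components of $x$ are those in $B$. Moreover, column $j$ survives $E(x,z)$ if $s_j^*\le n^{1-\delta}\gamma$, and it is eliminated if $s_j^*>\ell^6n\gamma$.

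*Proof.* We may assume that $\delta<1/4$. Suppose first that $\gamma\le1$. Then $y\in L(1)$, so Theorem 3.2(a) gives $s_j\le s_j^*+O(1)$ on $N$. A fixed fraction of the $s_j^*$ exceed a positive constant. Hence a fixed fraction of the terms $x_js_j^*=\mu s_j^*/s_j$ are at least a constant times $\mu$. By (10),

$$c^Tx-|Xs^*|\ge M'/2\gtrsim\gamma. \tag{17}$$

Let $R$ be the least power of two with

$$nR\ge\max\{n^{\delta/2},\ \ell^3(n\gamma)^{2/3}\}.$$

Only $O(\ell)$ values occur, and all are admissible. Lemmas 5.2 and 4.1, with (17), show that every column survives whose reduced cost is below a constant multiple of

$$\frac{\gamma}{\ell^2R}\gtrsim\ell^{-2}\min\{n^{1-\delta/2}\gamma,\ \ell^{-3}(n\gamma)^{1/3}\}.$$

This proves the survival claim in (b). It also proves (a) for $\gamma\le1$, since in that range the cutoff exceeds $\ell^2$.

The objective $c^Tx$ is nondecreasing in $\mu$. So for $\gamma\ge1$, (17) gives $1\lesssim c^Tx-z\le\gamma$. The rest of (a) then follows from Theorem 4.2(a).

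For the remaining claims in (b), note that with probability $1-o(1)$,

$$\sum_{i\in B}1/x_i^*+\sum_{j\in N}1/s_j^*\le n\ell^2. \tag{18}$$

Indeed, all these components exceed $1/(n\ell)$ with probability $1-O(1/\ell)$, and the correspondingly truncated sum has mean $O(n\ell)$.

Use (14) with $R=0$, so that $S$ and $S'$ are empty; its derivation did not require admissibility. Every $\theta_i$ is at most $2+\Omega$. Hence (18) gives $\|x_N\|_1+\|s_B\|_1\le\mu(2+\Omega)n\ell^2$, and so

$$\Omega\le\ell^7n\gamma(2+\Omega).$$

For $\gamma\le n^{-1-\delta}$ this forces $\Omega=o(1)$, so $\theta_i=1+o(1)$ for all $i$. The components of $x_B$ are then at least $1/(2n\ell^2)$, while those of $x_N$ are at most $2\gamma\ell^2$. This identifies $B$.

Finally, Lemma 5.1 gives $|T_{ij}|\le\ell^3$ for all $i,j$. If $y'\in E(x,z)$ has slack vector $s'$, then $|x_is_i'|\le\gamma$ for every $i$. Therefore

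$$a_j^Ty'=-\sum_{i\in B}T_{ij}s_i'\le\ell^3\gamma\sum_{i\in B}1/x_i\le2\ell^5n\gamma.\qquad∎$$

Suppose an algorithm starts with a gap of order $n$ and reduces it by a fixed factor at each step. It then reaches the three thresholds of Table I after numbers of iterations in the asymptotic ratio $2:3:4$. On the central path, the last of these is also the time at which the basis is revealed. Thus the level set could remove most nonbasic columns for the second half of the run, while the ellipsoid removes them only for a vanishing fraction of it.

The proofs use both the Gaussian distribution of $A$ and its independence from the optimal solution. They do not cover the problems with uniform entries tested in [11]. Also, Theorem 5.3 concerns exact central points. For the iterates of Karmarkar's algorithm we have established only the bounds of Theorem 4.2.
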